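\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\bf No loss function guarantees more efficiency than a power loss in heteroscedastic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Zhou and Lin (2023) train a regression network with a single loss function learned from the pooled residuals. They argue that it matches the oracle likelihood when the errors are independent of the covariates, and they recommend it for heterogeneous errors as well. We determine how much efficiency any loss of the residual alone can guarantee when the errors have a common shape $f$ and an arbitrary covariate-dependent scale. Efficiency is measured by the sandwich variance, and $f$ is positive and continuously differentiable with finite Fisher information. First, the best guarantee is attained by a possibly asymmetric power loss, even if $f$ is known and nonconvex losses are allowed. It equals one only for exponential power densities and can be arbitrarily small. Second, for Student errors with scales in $[1,\kappa]$ we find the exact second-order term; in the Cauchy case the best guarantee is $8\pi^{-2}\{1+(\pi^4/15+o(1))/\log^2\kappa\}$. Third, for two or more responses with elliptical errors and arbitrary scale matrices we give the best guarantee, in the worst direction, by an explicit formula. It is attained by a power of the norm with exponent above $3/2$ when the errors have a moment of order greater than one, and is zero otherwise. Finally, for one response we derive risk lower bounds for estimators that are stationary under local shifts and use a smooth, data-dependent loss. Under entropy and tail conditions these cover the kernel-estimated likelihood with a fixed bandwidth.
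\end{abstract}

\noindent{\it Keywords:} Estimated maximum likelihood, heteroscedasticity, Hunt--Stein theorem, minimax efficiency, multiple responses.

\section{Introduction}

We study the heteroscedastic regression model
\begin{equation}\label{model}
Y=g^*(X)+S(X)\xi ,
\end{equation}
where $Y\in\R^m$, the function $g^*$ is unknown, and $\xi$ has density $f$ and is independent of $X$. For $m=1$ the scale $S(X)=\sigma(X)$ is a positive number, and for $m\ge2$ it is an invertible matrix. Most regression procedures, including those based on neural networks, minimize a criterion
\begin{equation}\label{erm}
\frac1n\sum_{i=1}^n\rho\{Y_i-g(X_i)\}
\end{equation}
over a class of functions $g$. We call $\rho$ a \emph{pooled loss}, since the same function is applied to every residual.

When the scale is constant, the best choice of $\rho$ is the negative log-density of the error, and this choice can be learned from the data \citep{stone1975,bickel1982,linton2007}. \citet{feng2024} identify and learn the best convex loss. For deep networks, \citet{wang2023} propose the estimated maximum likelihood (EML) method, which builds the loss from a kernel density estimate of the residuals, and \citet{kengne2026} analyze the known-density version for dependent data. The theorems of \citet{wang2023} assume errors independent of $X$. However, they also present heterogeneous errors as a strength of the method, include them in their simulations, and propose correlated multiple responses as an extension. This raises the question of how far the equivalence between a learned loss and the oracle likelihood can be extended to model (\ref{model}).

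Earlier work treats particular losses or different criteria. \citet{fan2016} show that entropy consistency of the minimum error entropy method need not imply regression consistency under heteroscedasticity. The minimax variance theory of \citet{huber1964} concerns contamination at a known scale, and its extension by \citet{li1991} uses an estimate of one common scale. \citet{kao2024} and \citet{compton2026} obtain adaptive rates from power losses with a data-driven exponent, for identically distributed errors. The latter paper also gives rates for heteroscedastic linear regression, with errors independent of the covariates. For multivariate data, the spatial median is known to lose efficiency as the scatter matrix degenerates \citep{brown1983,magyar2011}. To our knowledge, the best efficiency that a pooled loss can guarantee over all scales has not been determined.

We determine it for positive, continuously differentiable $f$ with finite Fisher information, assumed spherically symmetric when $m\ge2$. For one response the answer is the efficiency of the best power loss (Theorem~\ref{th:one}). Thus all that can be gained by learning the shape of the loss is an exponent and an asymmetry weight. For Student errors we obtain the exact correction for a bounded range of scales, and we show that the limit is unchanged when the worst scale is replaced by an average over log-uniform scales (Theorem~\ref{th:student}). For several responses the answer is different, and every loss with bounded gradient has guaranteed efficiency zero (Theorem~\ref{th:multi}). These three results concern the sandwich variance. Theorem~\ref{th:risk} converts the first two into risk lower bounds for smooth losses that may depend on the data in any way, under a stationarity requirement and conditions on the design, the entropy and the tails.

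It is classical that power losses give scale-equivariant estimators. The point here is that no other loss does better. This is in the spirit of the Hunt--Stein theorem \citep{bondar1981}, but that theorem does not apply, because an average of M-estimators is not an M-estimator. We instead use a fixed ray in a convex cone of functions, an idea found in \citet{furstenberg1965}. For $m\ge2$ the group of scale matrices is not amenable, and a further argument is needed.

Section~\ref{sec:meth} defines the efficiency of a pooled loss. Section~\ref{sec:theory} states the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} discusses their scope. All proofs are in the Supplementary Material that follows.

\section{Method}\label{sec:meth}

Let $s=-\nabla f/f$ and $I_f=\E s_1(\xi)^2$. Let $\bS$ be $(0,\infty)$ if $m=1$, and the group of invertible $m\times m$ matrices if $m\ge2$. A \emph{score} is any measurable map $\psi:\R^m\to\R^m$, the main example being $\psi=\nabla\rho$. For $S\in\bS$ put
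\[
\bA(\psi,S)=\E\,\psi(S\xi)s(\xi)^\top,\qquad
\bB(\psi,S)=\E\,\psi(S\xi)\psi(S\xi)^\top .
\]
Suppose a constant $\theta$ is fitted with score $\psi$ to $N$ observations from a region where the scale is $S$. Under the usual conditions for M-estimators, $\sqrt N S^{-1}(\hat\theta-\theta)$ has limiting covariance $\bA^{-1}\bB\bA^{-\top}$. We therefore define
\begin{equation}\label{v}
v(\psi,S)=\lambda_{\max}(\bA^{-1}\bB\bA^{-\top})
\end{equation}
if $\psi(S\xi)$ is square integrable with mean zero and $\bA$ is invertible, and $v(\psi,S)=\infty$ otherwise. The mean-zero requirement says that $\psi$ estimates $g^*$ and not a shifted function.

The oracle likelihood, which knows both $f$ and $S(\cdot)$, has variance $1/I_f$ at every scale. The efficiency of $\psi$ at $S$ is thus $1/\{I_fv(\psi,S)\}$, and the \emph{best guaranteed efficiency} is
\[
e^*(f)=\frac1{I_fv^*},\qquad v^*=\inf_\psi\sup_{S\in\bS}v(\psi,S).
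\]
The infimum is taken with $f$ known, and with no requirement of convexity or smoothness.

For $m=1$ and $q>-1/2$ with $\E|\xi|^{2q}<\infty$, define the power score
\[
\psi_q(y)=|y|^q\left\{\frac{\one(y>0)}{\E|\xi|^q\one(\xi>0)}-\frac{\one(y<0)}{\E|\xi|^q\one(\xi<0)}\right\}.
\]
It is the derivative of an asymmetric $L_{q+1}$ loss \citep{chen1996}, and $v(\psi_q,\sigma)$ does not depend on $\sigma$. For symmetric $f$, the cases $q=0$ and $q=1$ are least absolute deviation and least squares.

Finally, for $m=1$, a kernel $K$ and $K_h=K(\cdot/h)/h$, the EML criterion of \citet{wang2023} is
\begin{equation}\label{eml}
\hat{\mathcal R}_n(g)=-\frac1n\sum_{i=1}^n\log\Big\{\frac1n\sum_{l=1}^nK_h(e_i-e_l)\Big\},\qquad e_i=Y_i-g(X_i).
\end{equation}

\section{Large sample properties}\label{sec:theory}

The efficiency bounds use the following conditions.
\begin{enumerate}
\item[(C1)] Density: $f$ is positive and continuously differentiable on $\R^m$, and $\E|s(\xi)|^2<\infty$.
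\item[(C2)] Symmetry, needed only for $m\ge2$: $f(x)$ depends only on $|x|$.
\end{enumerate}
Condition (C1) allows skewness, several modes and arbitrarily heavy tails. It holds for the normal, normal mixture and Student shapes simulated by \citet{wang2023}. Condition (C2) makes the errors in (\ref{model}) elliptical.

\begin{thm}\label{th:one}
Let $m=1$ and assume (C1). Then
\[
v^*=\min\{v(\psi_q,1):\ q>-1/2,\ \E|\xi|^{2q}<\infty\}.
\]
For each $c<v^*$ there is a finite set $\Lambda$ of scales such that $\max_{\sigma\in\Lambda}v(\psi,\sigma)>c$ for every score $\psi$. Moreover, $e^*(f)=1$ if and only if $f(x)\propto\exp\{-b_{\operatorname{sign}x}|x|^{q+1}\}$ for some $b_+,b_-,q>0$. The infimum of $e^*(f)$ over symmetric densities satisfying (C1) is zero.
\end{thm}

The set $\Lambda$ is chosen before $\psi$. Hence the bound also holds for a loss designed with full knowledge of a scale function that takes these values. The next theorem shows how much a bounded range of scales helps, and what happens on average over the scales.

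Let $f$ be the Student density with $\nu>0$ degrees of freedom, and let $\digamma$ be the digamma function. Put
\[
a_0=q+\tfrac12,\qquad b_0=\tfrac\nu2-q,\qquad a_1=1+\tfrac q2,\qquad b_1=\tfrac{\nu+1-q}2 ,
\]
where $q=q_\nu$ is the unique root in $(-1/2,\min\{1,\nu/2\})$ of
\begin{equation}\label{root}
\digamma(a_1)-\digamma(a_0)=\digamma(b_1)-\digamma(b_0).
\end{equation}
Define
\[
\mu=\frac{\digamma'(a_1)+\digamma'(b_1)}4,\qquad
\delta=\frac{\digamma'(a_0)+\digamma'(b_0)}4-\mu,\qquad
\eta_\nu=\frac{\pi^2\delta^2}{2\delta+\mu}.
\]

\begin{thm}\label{th:student}
Let $m=1$ and let $f$ be a Student density. Then $v^*=v(\psi_{q_\nu},1)$ and, as $\kappa\to\infty$,
\begin{align}
\inf_\psi\sup_{1\le\sigma\le\kappa}v(\psi,\sigma)&=v^*\Big\{1-\frac{\eta_\nu+o(1)}{\log^2\kappa}\Big\},\label{second}\\
\inf_\psi\frac1{\log\kappa}\int_1^\kappa v(\psi,\sigma)\frac{d\sigma}\sigma&=v^*-o(1).\label{average}
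\end{align}
\end{thm}

We next consider several responses, whose correlations may vary with the covariates.

\begin{thm}\label{th:multi}
Let $m\ge2$ and assume (C1) and (C2). Then
\begin{equation}\label{multi}
v^*=\min\left\{\frac{\E|\xi_1|^{2q}}{(2q-1)(\E|\xi_1|^{q-1})^2}:\ q>\frac12,\ \E|\xi|^{2q}<\infty\right\},
\end{equation}
where $\min\emptyset=\infty$. If $q$ is a minimizer, the loss $|y|^{q+1}$ attains $v^*$. For each $c<v^*$ there is a finite set $\Lambda\subset\bS$ such that $\max_{S\in\Lambda}v(\psi,S)>c$ for every $\psi$. Every score with $|\psi(y)|=o(|y|^{1/2})$ as $|y|\to\infty$ has $\sup_Sv(\psi,S)=\infty$.
\end{thm}

With one response, the quantile score $\psi_0$ guarantees positive efficiency for every $f$ satisfying (C1). With two responses, a positive guarantee exists exactly when the errors have a moment of order greater than one. The absolute deviation, Huber, Cauchy and biweight losses have bounded gradients, whether they are applied to the norm or coordinatewise. Their guaranteed efficiency is therefore zero even for normal errors.

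We now pass from the variance (\ref{v}) to the error of a regression estimator whose loss is learned from the same data. Let $m=1$. We need three further conditions.
\begin{enumerate}
\item[(C3)] Design: the points $X_i$ are fixed. The covariate space is divided into $V$ cells $Q_j$ containing $N_j$ points each. With $N=n/V$, we have $V\to\infty$, $N\to\infty$ and $\max_j|N_j/N-1|\to0$. The scale is constant on each cell, with values in a fixed finite set $\Lambda$. The value $\sigma$ occupies $V_\sigma$ cells, and $V_\sigma/V\to1/|\Lambda|$.
\item[(C4)] Function class: $g^*$ and all members of the deterministic class $\mcG_n$ are bounded by a constant $\mcB$. The covering number of $\mcG_n$ at radius $1/n$, in the maximum norm on the design points, is $e^{o(n)}$.
\item[(C5)] Scores: for constants $M>0$ and $r\in\R$, $\Psi$ is the class of $C^2$ functions with
\[
|\psi(y)|+|\psi'(y)|+|\psi''(y)|\le M(1+|y|)^r,\qquad \int_{-M}^M|\psi|\ge1/M .
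\]
The errors satisfy $\sum_{k\in\mathbb Z}(1+|k|)^rP(k\le\xi<k+1)^{1/2}<\infty$.
\end{enumerate}
For a random design with cells of equal probability, the requirement on $N_j$ holds almost surely when $N/\log n\to\infty$. Condition (C4) allows the sum of a bounded ReLU network, of size $\mathcal S$ and depth $\mathcal D$, and a bounded function that is constant on the cells. It suffices that $(\mathcal S\mathcal D\log\mathcal S+V)\log n=o(n)$, by \citet{bartlett2019}. For Student errors the tail requirement in (C5) is $r<(\nu-1)/2$.

We consider any pair $(\hat g,\hat\psi)$ computed from the data such that, with probability tending to one,
\begin{equation}\label{stat}
\hat g\in\mcG_n,\qquad\hat\psi\in\Psi,\qquad
\sum_{X_i\in Q_j}\hat\psi\{Y_i-\hat g(X_i)\}=0\quad(j=1,\dots,V).
\end{equation}
These equations say that $\hat g$ is stationary when a constant is added on any one cell. Define the standardized squared error per cell at scale $\sigma$ by
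\[
R_\sigma=\frac1{V_\sigma}\sum_{i:\,\sigma(X_i)=\sigma}\frac{\{\hat g(X_i)-g^*(X_i)\}^2}{\sigma^2}.
\]

\begin{thm}\label{th:risk}
Let $m=1$, assume (C1), and let $c<v^*$. There is $\kappa=\kappa(f,c)$ with the following property. For every $\Psi$ as in (C5) there is a finite $\Lambda\subset[1,\kappa]$ such that, under (C3) and (C4), every estimator satisfying (\ref{stat}) has
\[
P\Big(\max_{\sigma\in\Lambda}R_\sigma>c\Big)\to1 .
\]
If $f$ is a Student density, $\kappa$ and $\Lambda$ can be chosen so that also
\[
P\left(\frac1n\sum_{i=1}^n\frac{\{\hat g(X_i)-g^*(X_i)\}^2}{\sigma(X_i)^2}>c\,\frac Vn\right)\to1 .
\]
\end{thm}

\begin{corollary}\label{cor}
Fix $h>0$ and $\mcB$. Let $K$ be the logistic kernel and $r=0$, or the Gaussian kernel and $r=3$. Assume (C1) and the tail requirement in (C5). For each $c<v^*$ there is a finite $\Lambda$ such that, under (C3) and (C4), the conclusions of Theorem~\ref{th:risk} hold for every $\hat g\in\mcG_n$ at which the EML criterion (\ref{eml}) has zero derivative in the directions $\one_{Q_1},\dots,\one_{Q_V}$.
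\end{corollary}

The weighted error in Theorem~\ref{th:risk}, multiplied by $I_f/2$, is the empirical quadratic approximation of the likelihood excess risk used by \citet{wang2023}. When $g^*$ and the members of $\mcG_n$ are constant on the cells, a fixed loss gives a location M-estimator in each cell. The sandwich variance per cell is then $v^*$ for the best power loss and $1/I_f$ for the oracle. For a larger network the theorem counts only the error due to the $V$ local directions, and we do not claim that it gives the full risk.

\section{Examples}\label{sec:ex}

For Cauchy errors, (\ref{root}) gives $q_1=0$, so $\mu=\pi^2/12$, $\delta=\pi^2/6$ and $\eta_1=\pi^4/15$. Least absolute deviation is thus minimax, and the best efficiency that can be guaranteed over $[1,\kappa]$ is
\[
\frac8{\pi^2}\Big\{1+\frac{\pi^4/15+o(1)}{\log^2\kappa}\Big\}.
\]
Table~\ref{tab} lists further values. The $t_2$ distribution is the heavy-tailed example of \citet{wang2023}.

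\begin{table}[ht]
\centering
\caption{Best guaranteed efficiency, and the exponent $q+1$ of a loss attaining it. The $t_2$ entries are rounded evaluations of the formulas in Theorems~\ref{th:student} and~\ref{th:multi}.}\label{tab}
\medskip
\begin{tabular}{l|cc|cc}
\hline
&\multicolumn{2}{c|}{One response}&\multicolumn{2}{c}{Two responses}\\
Error shape&$e^*(f)$&exponent&$e^*(f)$&exponent\\\hline
Normal&1&2&1&2\\
$t_2$&0.89&1.17&0.35&1.68\\
Cauchy&$8/\pi^2$&1&0&none\\\hline
\end{tabular}
\end{table}

The loss that EML sets out to learn is the negative logarithm of the pooled error density. It can fall far short of these guarantees.

\begin{prop}\label{prop}
Let $\xi\sim N(0,1)$, and let $\sigma(X)$ equal $1$ or $\kappa$ with probability $1/2$ each. Let $p$ be the density of $\sigma(X)\xi$. As $\kappa\to\infty$,
\[
v(-p'/p,\kappa)\sim\frac4{3\sqrt\pi}\,\kappa(\log\kappa)^{3/2},
\]
whereas least squares has $v=1$ at both scales.
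\end{prop}

The precise observations create a narrow peak in $p$. The pooled likelihood applies this peak to the noisy observations too, where it adds much variance and little information.

\section{Concluding Remarks}\label{sec:conc}

Under (C1), and (C2) for several responses, we have found the smallest sandwich variance that one loss can guarantee over all scales. For one response, it follows that equivalence with the oracle likelihood cannot be extended to arbitrary heteroscedasticity outside the exponential power family. This marks a limit on extensions of the theorems of \citet{wang2023}, which are stated for independent errors.

The bounds concern pooled losses, and do not apply to all estimators. A method that estimates $S(x)$ and standardizes the residuals, or that learns a different loss in each region, is not restricted by them. The results show that some such dependence on $x$ is needed to improve on the guarantee of a power loss. Theorem~\ref{th:risk} requires a fixed smoothness class of scores, so it does not cover EML with a vanishing or nearest-neighbor bandwidth. We also do not know whether (\ref{average}) holds for every density satisfying (C1).

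\appendix
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\section*{Supplementary Material}

Functions that agree almost everywhere are identified, and $C$ denotes a constant that may change between occurrences. For $u:\R^m\to\R$ write
\[
u_S(x)=u(Sx),\qquad\|u\|^2=\E u(\xi)^2,\qquad A(u)=\E u(\xi)s(\xi)\in\R^m,
\]
and let $A_j(u)$ be the coordinates of $A(u)$. We abbreviate $u_{\sigma I}$ to $u_\sigma$. Given $c<\infty$, call $u$ \emph{good at $S$} if
\[
u_S\in L^2(f),\qquad\E u_S(\xi)=0,\qquad\|u_S\|^2\le c|A(u_S)|^2 .
\]
Then $v(\psi,S)\le c$ if and only if the components of $\psi$ are linearly independent and all their linear combinations are good at $S$. Indeed, the inequalities say that $\bB\preceq c\bA\bA^\top$, and independence then forces $\bA$ to be invertible.

\subsection{Compactness and a fixed ray}

\begin{lemma}\label{l:closed}
Assume (C1), and let $\Omega\subset\R^m$ be open with null complement. Suppose that $u_k$ is good at $S_k$, that $S_k\to S\in\bS$, and that $u_k\to u$ weakly in $L^2$ on compact subsets of $\Omega$. Then $(u_k)_{S_k}\to u_S$ weakly in $L^2(f)$, and $u$ is good at $S$.
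\end{lemma}

\begin{proof}
Choose a compact $F\subset S^{-1}\Omega$ with $c\,\E|s(\xi)|^2\one(\xi\notin F)\le1/4$. If $w$ is good at $I$, splitting $A(w)$ over $F$ and its complement gives $\|w\|\le\sqrt c\,\|s\|\,\|w\one_F\|+\|w\|/2$. Thus
\begin{equation}\label{local}
\|w\|\le2\sqrt c\,\|s\|\,\|w\one_F\| .
\end{equation}
For large $k$ the sets $S_kF$ lie in one compact subset of $\Omega$. Hence the functions $(u_k)_{S_k}$ are bounded in $L^2(f)$. Testing against continuous functions with compact support in $S^{-1}\Omega$ and changing variables identifies the weak limit as $u_S$. The mean and $A$ are weakly continuous, and the norm is weakly lower semicontinuous, so $u$ is good at $S$.
\end{proof}

In particular, $S\mapsto u_S$ is weakly continuous on the set where $u$ is good.

\begin{lemma}\label{l:finite}
Assume (C1). If $v^*<\infty$, some score attains it. If $c<v^*$, there is a finite $\Lambda\subset\bS$ with $\max_{S\in\Lambda}v(\psi,S)>c$ for every $\psi$.
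\end{lemma}

\begin{proof}
Let $S_1=I,S_2,\dots$ be dense in $\bS$. Both claims follow if we show that the existence of scores $\psi^{(k)}$ with $\max_{l\le k}v(\psi^{(k)},S_l)\le c+1/k$ implies the existence of $\psi$ with $\sup_Sv(\psi,S)\le c$.

Multiplying a score by an invertible matrix does not change $v$, so assume $\bA(\psi^{(k)},I)=I$. The components then have squared norm at most $c+1$, and a subsequence converges weakly to some $\psi$. Since $\bA(\psi,I)=I$, the components of $\psi$ are independent. By Lemma~\ref{l:closed}, their linear combinations are good at each $S_l$ with every constant larger than $c$, and hence with $c$. The same lemma, applied to a constant sequence of functions, extends this to all $S$.
\end{proof}

If $m=1$, let $\mcE=L^2(f)$ and $j=1$. If $m\ge2$, let $\mcE$ be the closed subspace of $L^2(f)$ consisting of functions $x_2h(x_1)$, and let $j=2$. Under (C2), reflection in $x_2$ shows that $A_i(u)=0$ for $u\in\mcE$ and $i\ne j$.

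\begin{lemma}\label{l:ray}
Assume (C1), and (C2) if $m\ge2$. Suppose $\mcE$ contains a nonzero function that is good at $\sigma I$ for all $\sigma>0$. Then it contains such a function $u$ which also satisfies $u_\sigma=\sigma^qu$ for some $q\in\R$ and all $\sigma>0$.
\end{lemma}

\begin{proof}
Let $\mcC$ be the set of $u\in\mcE$ such that $A_j(u)=1$ and, for all $\sigma>0$,
\[
u_\sigma\in L^2(f),\qquad\E u_\sigma(\xi)=0,\qquad\|u_\sigma\|\le\sqrt c\,A_j(u_\sigma).
\]
For the given function, $A_j(u_\sigma)$ is continuous in $\sigma$ and never zero, so it has constant sign. Hence $\mcC$ is nonempty. It is convex and bounded, and it is weakly closed by Lemma~\ref{l:closed}. So it is weakly compact and metrizable.

The maps $T_\sigma u=u_\sigma/A_j(u_\sigma)$ send $\mcC$ into itself and satisfy $T_\sigma T_{\sigma'}=T_{\sigma\sigma'}$. By Lemma~\ref{l:closed} they are weakly continuous in $(\sigma,u)$. The Schauder--Tychonoff theorem states that a continuous self-map of a nonempty compact convex set in a locally convex space has a fixed point. The fixed-point sets of $T_{\sigma_k}$, with $\log\sigma_k=2^{-k}$, are therefore nonempty, compact and nested. A common point $u$ is fixed by $T_\sigma$ for a dense set of $\sigma$, and hence for all $\sigma$. Thus $u_\sigma=A_j(u_\sigma)u$. The factor is positive, continuous and multiplicative in $\sigma$, so it equals $\sigma^q$.
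\end{proof}

\subsection{Proof of Theorem~\ref{th:one}}

Each power score gives $v^*\le v(\psi_q,1)$, and $v(\psi_0,1)<\infty$ because $f(0)>0$. Lemmas~\ref{l:finite} and~\ref{l:ray}, with $c=v^*$, give a nonzero $u$ with $v(u,1)\le v^*$ and $u_\sigma=\sigma^qu$. The function $u(x)/|x|^q$ is invariant under dilations, so it is almost everywhere constant on each half-line. Since $\E u(\xi)=0$, both constants are nonzero. Square integrability then gives $q>-1/2$ and $\E|\xi|^{2q}<\infty$, and the zero mean makes $u$ a multiple of $\psi_q$. This proves the formula. The claim about $\Lambda$ is Lemma~\ref{l:finite}.

By the equality case of the Cauchy--Schwarz inequality, $e^*(f)=1$ if and only if $s$ is a multiple of some $\psi_q$. Continuity of $s$ forces $q>0$, and integration gives the stated densities. Conversely, the score $s$ of such a density is homogeneous and centered, so it is a multiple of $\psi_q$.

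For the last claim, let $\phi$ be the standard normal density. Let $\zeta\not\equiv0$ be smooth and even, supported in $\{1\le|x|\le2\}$, with $0\le\zeta\le1/2$. Put $f_\omega=\phi\{1+\zeta\cos(\omega x)\}/Z_\omega$, where $Z_\omega\in[1/2,3/2]$ normalizes. Then $f_\omega\ge\phi/3$, and $I_{f_\omega}\to\infty$ as $\omega\to\infty$. For $\psi=\operatorname{sign}(x)|x|^q$, integration by parts on the support of $\zeta$ gives
\[
\Big|\int\psi f_\omega'\Big|\le2\Big|\int\psi\phi'\Big|+C|q|2^q\le C\Big(\int\psi^2\phi\Big)^{1/2}.
\]
The constant is uniform in $q>-1/2$, because $\int_3^4\psi^2\phi\ge9^q/C$. So $v^*$ is bounded below uniformly in $\omega$, and $e^*(f_\omega)\to0$.\qed

\subsection{Proof of Theorem~\ref{th:student}}

On the stated interval, $a_1>a_0>0$ and $b_1>b_0>0$. Since $\digamma'$ is positive and decreasing, the left side of (\ref{root}) decreases in $q$ and the right side is positive and increases. The left side is infinite at $q=-1/2$ and zero at $q=1$, and the right side is infinite at $q=\nu/2$. So the root exists and is unique. Put $q=q_\nu$ and $v_0=v(\psi_q,1)$. We prove (\ref{second}) and (\ref{average}) with $v_0$ in place of $v^*$. Letting $\kappa\to\infty$ then shows that $v^*=v_0$.

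\emph{Step 1: a convolution identity.} By rescaling, take $f(x)\propto(1+x^2)^{-(\nu+1)/2}$. Replacing $\psi$ by its odd part does not increase $v$, so let $\psi$ be odd, and write $\psi(e^t)=e^{qt}u(t)$.

Let $\tau_0$ and $\tau_1$ have the law of $\log|\xi|$ after reweighting by $|\xi|^{2q}$ and by $|\xi|^q|s(\xi)|$, respectively. Then $e^{2\tau_i}$ is a ratio of independent gamma variables with shapes $a_i$ and $b_i$. A gamma variable of shape $a_0$ is the product of one of shape $a_1$ and an independent $\mathrm{Beta}(a_0,a_1-a_0)$ variable, and likewise for $b_0$. Hence $\tau_0$ has the law of $\tau_1+\tau$, where $\tau$ is independent of $\tau_1$ and is half the logarithm of a ratio of independent beta variables. The variable $\tau$ has all moments, and its density is bounded below on compact sets. By (\ref{root}),
\[
\E\tau=0,\qquad\Var\tau=\delta,\qquad\Var\tau_1=\mu .
\]
Put $\bar u(t)=\E u(t+\tau_1)$ and $D(t)=\Var u(t+\tau_1)$. Then
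\begin{equation}\label{conv}
\frac{v(\psi,e^t)}{v_0}=\frac{\E u^2(t+\tau_0)}{\bar u^2(t)}
=\frac{\E\{\bar u^2(t+\tau)+D(t+\tau)\}}{\bar u^2(t)} .
\end{equation}
The density of $\tau_i$ is $p_i(y)\propto e^{2a_iy}(1+e^{2y})^{-a_i-b_i}$, and translates of $p_1$ by a bounded amount are at most $Cp_0$. So $\bar u$ and $D$ are finite and continuous as soon as $v$ is finite at one scale.

We also use the zero-bias density $p^*(y)=\mu^{-1}\E(\tau_1-\E\tau_1)\one(\tau_1>y)$ of \citet{goldstein1997}. The exponential tails of $p_1$ give $p^*(y)\le C(1+|y|)p_1(y)$. For $\tilde u(t)=\int u(t+y)p^*(y)\,dy$ we have
\[
\mu\tilde u'(t)=\Cov\{u(t+\tau_1),\tau_1\},\qquad
\tilde u(t)-\bar u(t)=\Cov\{u(t+\tau_1),(p^*/p_1)(\tau_1)\}.
\]
The Cauchy--Schwarz inequality yields
\begin{equation}\label{zero}
\mu\tilde u'^{\,2}\le D,\qquad(\tilde u-\bar u)^2\le CD .
\end{equation}

\emph{Step 2: the upper bound in (\ref{second}).} Put $L=\log\kappa$, $J=(-1/2,1/2)$ and $\gamma=\delta/(2\delta+\mu)$. By dilating $\psi$ we may take the range of $t$ to be $[-L/2,L/2]$. Fix $0<\theta<1$. Let $\alpha$ be bounded with three bounded derivatives, and equal to $\cos^\gamma(\theta\pi x)$ near $\bar J$. Take $u(t)=\alpha(t/L)$. Taylor expansion of (\ref{conv}) at $x=(t+\E\tau_1)/L$ gives, uniformly over the range,
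\[
\frac{v(\psi,e^t)}{v_0}=1+\frac{\delta\alpha\alpha''+(\delta+\mu)\alpha'^{\,2}}{L^2\alpha^2}+O(L^{-3})
=1-\frac{\theta^2\pi^2\gamma\delta}{L^2}+O(L^{-3}).
\]
Since $\pi^2\gamma\delta=\eta_\nu$, it remains to let $\theta\uparrow1$.

\emph{Step 3: the lower bound in (\ref{second}).} Fix $\eta>0$. Suppose that along a sequence $L\to\infty$ there are scores with $v\le v_0(1-\eta/L^2)$ throughout the range. We show that $\eta\le\eta_\nu$.

Put $\alpha_L(x)=\bar u(Lx)$ and $D_L(x)=L^2D(Lx)$, and normalize $u$ so that $\int_J\alpha_L^2=1$. Let $w\ge0$ vanish outside $J$ and have a Lipschitz derivative, and put $\bar w(x)=\E w(x-\tau/L)$. Clearing the denominator in (\ref{conv}) and integrating against $w$ gives
\begin{equation}\label{weak}
\int D_L\bar w+\int\alpha_L^2\{L^2(\bar w-w)+\eta w\}\le0 .
\end{equation}
Both integrands are nonnegative where $w=0$, so the integrals may be restricted to any set containing $\{w>0\}$. Also,
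\[
L^2(\bar w-w)(x)=\E\int_0^1\tau^2(1-y)\,w''(x-y\tau/L)\,dy .
\]

First take $w=\cos^2(\pi x)\one_J$. Then $w''$ is bounded, is at least $\pi^2$ for $1/3\le|x|<1/2$, and vanishes outside $J$. Since $\tau$ takes both signs and $\E\tau^2\one(|\tau|>L/15)\to0$, the function $L^2(\bar w-w)$ exceeds a positive constant on $\{2/5\le|x|\le1/2\}$ for large $L$. It is also uniformly bounded. Thus (\ref{weak}) implies that
\begin{equation}\label{mass}
\liminf_L\int_{|x|\le2/5}\alpha_L^2>0,
\end{equation}
and that $D_L$ is bounded in $L^1$ on compact subsets of $J$.

By (\ref{zero}), the functions $\tilde u(L\,\cdot)$ are bounded in $H^1_{\rm loc}(J)$, and $\tilde u(L\,\cdot)-\alpha_L\to0$ in $L^2_{\rm loc}(J)$. Along a subsequence, $\tilde u(L\,\cdot)$ converges to some $\alpha$, locally uniformly and weakly in $H^1_{\rm loc}(J)$. By (\ref{mass}), $\alpha\not\equiv0$.

Now let $w\ge0$ be smooth with compact support in $J$. Then $\bar w\to w$ and $L^2(\bar w-w)\to\delta w''/2$ uniformly. From (\ref{weak}), (\ref{zero}) and weak lower semicontinuity, we obtain
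\[
\tfrac12\delta(\alpha^2)''+\mu\alpha'^{\,2}+\eta\alpha^2\le0
\]
in the sense of distributions on $J$. So $z=\alpha^2$ is concave, and hence positive on $J$. Since $1/(2\gamma)=1+\mu/(2\delta)$, the positive function $y=z^{1/(2\gamma)}$ satisfies $y''\le-\eta y/(\gamma\delta)$ as measures. Integrate this against $\cos(\pi x/l)$ over $[-l/2,l/2]$, where $l<1$. The boundary terms are nonnegative, so $\eta/(\gamma\delta)\le\pi^2/l^2$. Letting $l\uparrow1$ gives $\eta\le\eta_\nu$.

\emph{Step 4: proof of (\ref{average}).} The score $\psi_q$ gives the upper bound. For the lower bound we may assume $\int_0^Lv(\psi,e^t)\,dt\le v_0L$. Then $\ell=\log\bar u^2$ is finite almost everywhere on $[0,L]$, and (\ref{conv}) gives $v(\psi,e^t)/v_0\ge\E e^{\ell(t+\tau)-\ell(t)}$. The density of $\tau$ is locally bounded below, and $|x|\le e^x+e^{-x}$. Hence, for every $T$,
\begin{equation}\label{incr}
\iint_{t,t'\in[0,L],\ |t-t'|\le T}|\ell(t')-\ell(t)|\,dt\,dt'\le C_TL .
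\end{equation}
In particular $\ell$ is integrable on $[0,L]$.

Given $\varepsilon>0$, choose a bounded interval of probability at least $1-\varepsilon$ on which $\tau$ has conditional mean zero, and let $\tau'$ have the conditional law. Let $0\le w\le1$ be smooth with compact support in $(0,1)$, and put $w_L=w(\cdot/L)$. For large $L$, the inequality $e^x\ge1+x$ gives
\[
\int_0^L\frac{v(\psi,e^t)}{v_0}\,dt\ge(1-\varepsilon)\Big[L\int w+\int w_L(t)\{\E\ell(t+\tau')-\ell(t)\}\,dt\Big].
\]
The function $H(y)=P(\tau'>y)-\one(y<0)$ is bounded, has compact support, and integrates to $\E\tau'=0$. Moreover $\E w_L(t-\tau')-w_L(t)=-\int H(y)w_L'(t-y)\,dy$. The last integral in the display therefore equals
\[
-\iint w_L'(t)H(y)\{\ell(t+y)-\ell(t)\}\,dy\,dt .
\]
By (\ref{incr}) and $|w_L'|\le C/L$, this is $O(1)$ uniformly in $\psi$. Divide by $L$, and let $L\to\infty$, $\int w\uparrow1$ and $\varepsilon\downarrow0$ in turn.\qed

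\subsection{Proof of Theorem~\ref{th:multi}}

Write $\xi=|\xi|U$, where $U$ is uniform on the sphere and independent of $|\xi|$, and write $s(\xi)=s_0(|\xi|)U$. The function $u^{(q)}(x)=x_2|x_1|^{q-1}$ lies in $L^2(f)$ exactly when $q>1/2$ and $\E|\xi|^{2q}<\infty$. In that case
\begin{equation}\label{rankone}
\|u^{(q)}\|^2=\frac{\E|\xi_1|^{2q}}{2q-1},\qquad A_2(u^{(q)})=\E|\xi_1|^{q-1}.
\end{equation}
By homogeneity the first identity need only be checked for normal $\xi$, where it is the usual recursion for moments. The second follows by integration by parts in $x_2$. So the quantity minimized in (\ref{multi}) is $\|u^{(q)}\|^2/A_2(u^{(q)})^2$.

\emph{Upper bound.} Let $\psi(y)=y|y|^{q-1}$. By rotational symmetry and the singular value decomposition, we may take $S$ diagonal. The components of $\psi(Sx)$ are then multiples of $u_i=x_i|Sx|^{q-1}$. Reflections show that they are centered and that $\bA$ and $\bB$ are diagonal. Thus $v(\psi,S)=\max_i\|u_i\|^2/A_i(u_i)^2$.

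The vector $(U_1^2,\dots,U_m^2)$ is Dirichlet with all parameters $1/2$, and reweighting by $mU_i^2$ changes the $i$th parameter to $3/2$. Let $\tilde U$ be uniform on the sphere in $\R^{m+2}$, and let $\tilde S$ be the diagonal matrix in which the $i$th entry of $S$ appears three times. Then
\[
\frac{\|u_i\|^2}{A_i(u_i)^2}=\frac{m\,\E|\xi|^{2q}}{\{\E|\xi|^qs_0(|\xi|)\}^2}\cdot
\frac{\E|\tilde S\tilde U|^{2(q-1)}}{(\E|\tilde S\tilde U|^{q-1})^2}.
\]
This formula also holds for $S=\operatorname{diag}(1,0,\dots,0)$ and $i=2$, where $u_i=u^{(q)}$ and $|\tilde S\tilde U|=|\tilde U_1|$. By (\ref{rankone}), the first factor is therefore finite.

For a standard normal vector $Z$, the function $y\mapsto|\tilde Sy|^{q-1}$ is a constant times $\E|Z^\top\tilde Sy|^{q-1}$. It is thus a positive mixture of functions $|\theta^\top y|^{q-1}$. On the sphere, these all have the same ratio of $L^2$ norm to $L^1$ norm as $|y_1|^{q-1}$. By Minkowski's inequality the ratio for the mixture is no larger. Hence $v(\psi,S)\le\|u^{(q)}\|^2/A_2(u^{(q)})^2$ for every $S$.

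\emph{Lower bound.} Suppose that $\sup_Sv(\psi,S)\le c<\infty$, and let $\mcU$ be the set of functions that are good at every $S$. It contains the span of the components of $\psi$. It is stable under composition with invertible matrices and under the limits in Lemma~\ref{l:closed}. The map $A$ is injective on every linear space contained in $\mcU$. Also, $A_i(u)=0$ if $u$ does not depend on $x_i$.

\emph{Step 1: restriction to subspaces.} Split $x=(x',x'')\in\R^l\times\R^{m-l}$. For an $(m-l)\times l$ matrix $b$, put $u^b(x)=u(x',bx')$. Let $u$ be locally square integrable. If $b$ is uniform on a ball and $|x'|\ge1/T$, then $bx'$ has a uniformly bounded density. Continuity of translation in $L^2$ therefore gives, for every $T$,
\[
\int_{|b|\le T}\int_{|x|\le T,\ |x'|\ge1/T}|u(x',bx'+\varepsilon x'')-u^b(x)|^2\,dx\,db\to0\qquad(\varepsilon\downarrow0).
\]
Let $W\subset\mcU$ be a finite-dimensional linear space. By a diagonal argument there is a sequence $\varepsilon_k\downarrow0$ such that, for almost every $b$ and all $u\in W$,
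\begin{equation}\label{restrict}
u(x',bx'+\varepsilon_kx'')\to u^b(x)\quad\text{in }L^2_{\rm loc}(\{x'\ne0\}).
\end{equation}
By Lemma~\ref{l:closed}, the space $\{u^b:u\in W\}$ lies in $\mcU$ for almost every $b$.

If $m>2$, apply this with $l=2$ to the span of two components $u_1,u_2$ of $\psi$. Their restrictions are independent for a set of $b$ of positive measure. Otherwise $u_1(x)u_2(y)-u_1(y)u_2(x)$ would vanish for almost all $(x,y)$, because $b\mapsto(bx',by')$ is a linear isomorphism whenever $x'$ and $y'$ are independent. This would contradict the independence of $u_1$ and $u_2$. So for every $m\ge2$ there is a two-dimensional space $W\subset\mcU$ of functions of $(x_1,x_2)$.

\emph{Step 2: a normal form.} Take a nonzero $u\in W$ and apply Step 1 with $l=1$. Only the first entry of $b$ matters, and we denote it by $b$. Choose it so that (\ref{restrict}) holds and $h(x_1)=u(x_1,bx_1)$ is nonzero.

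The map $A$ is a bijection from $\{w(x_1,bx_1+\varepsilon_kx_2):w\in W\}$ onto the span of the first two coordinate vectors. Let $w_k$ be the element with $A_1=0$ and $A_2=1$. Then $\|w_k\|^2\le c$, so a subsequence converges weakly to a function $w$ of $(x_1,x_2)$ with $A_2(w)=1$. By Lemma~\ref{l:closed}, the span of $h$ and $w$ lies in $\mcU$. It is two-dimensional because $A_2(h)=0$.

Apply Step 1 with $l=1$ to this span. For almost every $a$, the span of $h(x_1)$ and $w(x_1,ax_1)$ lies in $\mcU$. The single functional $A_1$ is injective on it, so $w(x_1,ax_1)=\varphi(a)h(x_1)$ for a number $\varphi(a)$. By Fubini's theorem $\varphi$ is locally square integrable, and
\[
w(x)=\varphi(x_2/x_1)h(x_1).
\]

\emph{Step 3: replacing $\varphi$ by a linear function.} For $a\in\R$ and $\varepsilon,\sigma>0$ define
\[
\varphi_{a,\varepsilon,\sigma}(x)=\varphi(a+\varepsilon x_2/x_1)h(\sigma x_1),\qquad
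P_\sigma z=z-\frac{A_1(z)}{A_1(h_\sigma)}h_\sigma .
\]
The pair $(h_\sigma,\varphi_{a,\varepsilon,\sigma})$ is obtained by composing $(h,w)$ with an invertible matrix. Hence $P_\sigma\varphi_{a,\varepsilon,\sigma}$ is nonzero and good at $I$, and its correlation with $s_1$ is zero. So $A_2(\varphi_{a,\varepsilon,\sigma})$ never vanishes. It is continuous in $(a,\varepsilon,\sigma)$ and equals $1$ at $(0,1,1)$. Consequently
\begin{equation}\label{cone}
\|P_\sigma\varphi_{a,\varepsilon,\sigma}\|\le\sqrt c\,A_2(\varphi_{a,\varepsilon,\sigma}),\qquad A_2(\varphi_{a,\varepsilon,\sigma})>0 .
\end{equation}

Let $\tilde\varphi$ be the convolution of $\varphi$ with a smooth, compactly supported probability density. By weak continuity, the norms of $\varphi_{a,\varepsilon,\sigma}$ are locally bounded in $a$. Averaging over $a$ and using Minkowski's inequality shows that (\ref{cone}) and the zero mean persist for $\tilde\varphi$. In particular $\tilde\varphi$ is not constant. Fix $a$ with $\tilde\varphi'(a)\ne0$, and fix $\sigma$. The function $\varepsilon^{-1}P_\sigma\tilde\varphi_{a,\varepsilon,\sigma}$ is good at $I$ and has $A_1=0$. It has the form $z_\varepsilon-t_\varepsilon h_\sigma$, where $t_\varepsilon\in\R$ and
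\[
z_\varepsilon=\frac{\tilde\varphi(a+\varepsilon x_2/x_1)-\tilde\varphi(a)}\varepsilon\,h(\sigma x_1)
\ \longrightarrow\ z=\tilde\varphi'(a)\frac{x_2}{x_1}h(\sigma x_1)
\]
in $L^2_{\rm loc}(\{x_1\ne0\})$ as $\varepsilon\downarrow0$.

If $|t_\varepsilon|\to\infty$ along a sequence, dividing by $t_\varepsilon$ and applying Lemma~\ref{l:closed} would give $A_1(h_\sigma)=0$, which is false. So $t_\varepsilon\to t$ along a sequence. By the same lemma, $z-th_\sigma$ is good at $I$ and has $A_1=0$. Since $z$ is odd in $x_2$, we have $A_1(z)=0$, and so $t=0$. We conclude that the nonzero function
\[
u^\circ(x)=x_2h(x_1)/x_1
\]
is good at $\sigma I$ for every $\sigma>0$.

\emph{Step 4: conclusion.} Lemma~\ref{l:ray} now gives a nonzero function of the form $u^{(q)}\{b_+\one(x_1>0)+b_-\one(x_1<0)\}$ that is good at $I$. By reflection in $x_1$,
\[
\frac{b_+^2+b_-^2}2\|u^{(q)}\|^2\le c\Big(\frac{b_++b_-}2\Big)^2A_2(u^{(q)})^2<\infty .
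\]
So $q$ belongs to the set in (\ref{multi}), and $\|u^{(q)}\|^2/A_2(u^{(q)})^2\le c$. Together with Lemma~\ref{l:finite} and the upper bound, this proves (\ref{multi}), the attainment, and the claim about $\Lambda$.

Finally, suppose that $\sup_Sv(\psi,S)\le c$ and $|\psi(y)|=o(|y|^{1/2})$. The function $h$ is the restriction to a line of a linear combination of components of $\psi$, so $h(y)=o(|y|^{1/2})$. Applying (\ref{local}) with $F\subset\{x_1\ne0\}$ gives $\|u^\circ_\sigma\|^2=o(\sigma)$ as $\sigma\to\infty$. On the other hand, positivity of $f$ gives
\[
C\|u_\sigma^\circ\|^2\ge\int_{-1}^1\frac{h(\sigma x)^2}{x^2}\,dx=\sigma\int_{-\sigma}^\sigma\frac{h(y)^2}{y^2}\,dy .
\]
This is a contradiction, since $h\ne0$.\qed

\subsection{Proof of Theorem~\ref{th:risk}}

\emph{Step 1: choice of $\Lambda$.} Let $\bar\Psi$ be the closure of $\Psi$ under locally uniform convergence of $\psi$ and $\psi'$. It is compact by the Arzel\`a--Ascoli theorem, and it does not contain zero. Condition (C5) implies $\E(1+|\xi|)^{2r}<\infty$. Thus $\E\psi_\sigma(\xi)$, $A(\psi_\sigma)$ and $\|\psi_\sigma\|>0$ are continuous on $\bar\Psi\times(0,\infty)$, and $v$ is lower semicontinuous there.

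For the first claim take $\Lambda$ from Theorem~\ref{th:one}, dilated so that its smallest element is $1$. For Student errors, use (\ref{average}) to choose $\kappa$ for which the infimum there exceeds $c$. Then a sufficiently fine geometric grid $\Lambda\subset[1,\kappa]$ satisfies
\begin{equation}\label{grid}
|\Lambda|^{-1}\sum_{\sigma\in\Lambda}v(\psi,\sigma)>c\qquad\text{for all }\psi\in\bar\Psi .
\end{equation}
Otherwise, by lower semicontinuity and Fatou's lemma, a limit of counterexamples on finer and finer grids would have average at most $c$ in (\ref{average}).

Fix $\sigma\in\Lambda$. In the next two steps, sums run over the cells and observations with this scale. Put $T_j(\psi)=N^{-1/2}\sum_{X_i\in Q_j}\psi(\sigma\xi_i)$.

\emph{Step 2: uniform linearization.} For $g\in\mcG_n$ put $\Delta_i=g(X_i)-g^*(X_i)$. Put $d_\psi=\E\psi'(\sigma\xi)=A(\psi_\sigma)/\sigma$ and
\[
Z_j(\psi,g)=N^{-1/2}\sum_{X_i\in Q_j}\{\psi(\sigma\xi_i)-\psi(\sigma\xi_i-\Delta_i)-d_\psi\Delta_i\}.
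\]
We claim that, for every fixed $C_0$,
\begin{equation}\label{lin}
\sup\Big\{V^{-1}\sum_j|Z_j(\psi,g)|:\ \psi\in\Psi,\ g\in\mcG_n,\ \sum_i\Delta_i^2\le C_0V\Big\}=o_P(1).
\end{equation}
Note that $V\sqrt N=\sqrt{nV}$. With $F_i=C(1+|\xi_i|)^r$, the Taylor remainders sum to at most
\[
\sum_iF_i\Delta_i^2\le C_0VN^{1/4}+2\mcB(C_0V)^{1/2}\Big\{\sum_iF_i^2\one(F_i>N^{1/4})\Big\}^{1/2}=o_P(\sqrt{nV}).
\]
It remains to bound $\sum_j|\sum_{X_i\in Q_j}\{\psi'(\sigma\xi_i)-d_\psi\}\Delta_i|$.

Fix $\varepsilon>0$. Truncation and the Arzel\`a--Ascoli theorem give a finite family of bounded centered functions that, with probability tending to one, approximates every $\psi'-d_\psi$ within $\varepsilon$ in empirical $L^2$ norm. Replacing $\psi'-d_\psi$ by its approximation costs at most $\varepsilon\sqrt{C_0nV}$. Replacing $\Delta$ by a point of the cover in (C4) costs $O(1)$, and that point has squared length $O(V)$. For a fixed function, a fixed point of the cover and fixed signs of the cells, Hoeffding's inequality shows that the signed sum exceeds $\varepsilon\sqrt{nV}$ with probability at most $e^{-n/C_\varepsilon}$. There are $2^Ve^{o(n)}=e^{o(n)}$ such choices. This proves (\ref{lin}).

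\emph{Step 3: uniform normal approximation.} Fix $k\ge1$, put $\chi_k(x)=\min(x^2,k)$, and let $Z\sim N(0,1)$. With $\varsigma_\psi^2=\Var\psi(\sigma\xi)$ and $b_\psi=\sqrt N\,\E\psi(\sigma\xi)$, we claim that
\begin{equation}\label{clt}
\sup_{\psi\in\Psi}\Big|V_\sigma^{-1}\sum_j\chi_k\{T_j(\psi)\}-\E\chi_k(\varsigma_\psi Z+b_\psi)\Big|=o_P(1).
\end{equation}
Write $T_j(\psi)=G_j(\psi)+b_\psi N_j/N$. We prove the claim with $b_\psi$ replaced by a free parameter $b\in\R$, uniformly in $b$.

For fixed $\psi$, the variables $G_j(\psi)$ are independent and converge in law to $\varsigma_\psi Z$, uniformly in $j$. Their empirical distribution therefore converges weakly in probability. The functions $\chi_k(\cdot+b)$ are uniformly bounded and uniformly Lipschitz, so their averages converge uniformly in $b$. The factors $N_j/N$ do not affect this. For $|b|\le b_0$ they change the argument by $o(1)$. For $|b|>b_0$ both values of $\chi_k$ equal $k$ unless $|G_j|>b_0/2-\sqrt k$, and $b_0$ can be taken large.

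To obtain uniformity in $\psi$, write a function $u_\sigma$ on $[l,l+1)$ as $u_\sigma(l)+\int_l^{l+1}u_\sigma'(y)\one(\cdot\ge y)\,dy$. Bounding the variance of each indicator gives
\[
\E\sup\big\{|G_j(u)|:\ |u_\sigma|+|u_\sigma'|\le M_l\text{ on }[l,l+1)\text{ for all }l\big\}\le C\sum_lM_lP(l\le\xi<l+1)^{1/2}.
\]
By (C5) and the Arzel\`a--Ascoli theorem, $\Psi$ can be divided into finitely many parts so that this bound is as small as we please for all differences $u$ within a part. Since $\chi_k$ is Lipschitz and $\varsigma_\psi$ is uniformly continuous, Markov's inequality reduces (\ref{clt}) to finitely many fixed scores.

\emph{Step 4: conclusion.} Suppose one of the two assertions fails. Along a subsequence, the complementary event then has probability bounded away from zero, and all $R_\sigma$ are bounded on it. We can therefore choose one sample point for each $n$ in the subsequence at which this event and (\ref{stat}) hold, in such a way that the left sides of (\ref{lin}) and (\ref{clt}) tend to zero for all $\sigma\in\Lambda$ and all integers $k$. Passing to a further subsequence, $\hat\psi\to\psi\in\bar\Psi$ and $R_\sigma\to r_\sigma<\infty$.

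By (\ref{stat}), $T_j(\hat\psi)-Z_j(\hat\psi,\hat g)=d_{\hat\psi}N^{-1/2}\sum_{X_i\in Q_j}\Delta_i$. The Cauchy--Schwarz inequality, the Lipschitz property of $\chi_k$, (\ref{lin}) and (\ref{clt}) give
\[
\limsup_n\E_Z\,\chi_k(\varsigma_{\hat\psi}Z+b_{\hat\psi})\le A(\psi_\sigma)^2r_\sigma\qquad\text{for every }k .
\]
If $\E\psi_\sigma(\xi)\ne0$, the left side equals $k$, which is impossible for large $k$. So $\psi_\sigma$ is centered. Since $\chi_k$ is nondecreasing in $|x|$, the expectation $\E\chi_k(\varsigma Z+b)$ is smallest at $b=0$. Letting $k\to\infty$ gives $0<\|\psi_\sigma\|^2\le A(\psi_\sigma)^2r_\sigma$. Thus $v(\psi,\sigma)\le r_\sigma$ for all $\sigma\in\Lambda$.

Failure of the first assertion gives $\max_\sigma r_\sigma\le c$, which contradicts the choice of $\Lambda$. Failure of the second gives $|\Lambda|^{-1}\sum_\sigma r_\sigma\le c$, which contradicts (\ref{grid}).\qed

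\subsection{Proofs of Corollary~\ref{cor} and Proposition~\ref{prop}}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $e_i$ be the residuals of $\hat g$, and put $\hat f(y)=n^{-1}\sum_iK_h(y-e_i)$. Differentiating (\ref{eml}) shows that the equations in (\ref{stat}) hold with $\hat\psi=\hat\rho'$, where
\[
\hat\rho(y)=-\log\hat f(y)-\sum_{i=1}^n\frac{K_h(y-e_i)}{n\hat f(e_i)} .
\]
Take $\kappa$ from Theorem~\ref{th:risk}. It suffices to show that $P(\hat\psi\in\Psi)\to1$ for a constant $M$ that depends on $\kappa$ but not otherwise on $\Lambda\subset[1,\kappa]$.

For the residuals in any interval of length $h$, the sum of $1/\{n\hat f(e_i)\}$ is at most $1/K_h(h)$. So the second term of $\hat\rho$ and its first three derivatives are bounded by a deterministic constant.

Since $|e_i|\le\kappa|\xi_i|+2\mcB$, there is $M_0$ such that, with probability tending to one, at least half of the residuals lie in $[-M_0,M_0]$. Then $\hat f(y)\ge K_h(|y|+M_0)/2$. For the logistic kernel, $|\hat f^{(l)}|\le C\hat f$ for $l\le3$. For the Gaussian kernel, splitting the sum according to whether $|y-e_i|\le|y|+M_0$ gives $|\hat f^{(l)}(y)|\le C(1+|y|)^l\hat f(y)$. This proves the upper bounds in (C5), with $r=0$ and $r=3$ respectively.

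Finally, $\hat f(M)\le K_h(M/2)+K_h(0)\,n^{-1}\#\{i:|e_i|>M/2\}$, while $\hat f(0)\ge K_h(M_0)/2$. For a large fixed $M$, it follows that $\int_0^M\hat\psi=\hat\rho(M)-\hat\rho(0)\ge1$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
For $\psi=-p'/p$, direct calculation gives
\[
\kappa\psi(\kappa x)=x\{1+(\kappa^2-1)w(\kappa x)\},\qquad
w(y)=\big[1+\kappa^{-1}\exp\{y^2(1-\kappa^{-2})/2\}\big]^{-1}.
\]
Substitute $\kappa x=z\sqrt{2\log\kappa}$. Then $w\to\one(|z|<1)$ almost everywhere, and $w\le\min(1,2^{1-z^2/2})$ for $\kappa\ge2$. By dominated convergence,
\[
\E\,\xi^2w(\kappa\xi)^l\sim\frac4{3\sqrt\pi}\,\kappa^{-3}(\log\kappa)^{3/2},\qquad l=1,2 .
\]
Hence $A(\kappa\psi_\kappa)\to1$ and $\|\kappa\psi_\kappa\|^2\sim\{4/(3\sqrt\pi)\}\kappa(\log\kappa)^{3/2}$.
\end{proof}

\end{document}
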